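\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\LMO}{LMO}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{alem}{Lemma}
\renewcommand{\thealem}{A.\arabic{alem}}
\newtheorem{defn}{Definition}
\newtheorem{assump}{Assumption}

\title{\LARGE\bf Optimal Memory-Limited Frank-Wolfe Training via\\
Checkpoint-Anchored Forward Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With memory for $c$ activations, a network of depth $L$ can be differentiated in two standard ways. A forward gradient costs one pass and gives one directional derivative. Checkpointed backpropagation gives the whole gradient and costs $\omega$ passes, where $\omega=\Theta(L^{1/c})$ for fixed $c$. This paper determines how many passes are needed, under this memory budget, to minimize a convex $M$-smooth loss to accuracy $\epsilon$ over an $\ell_1$ ball of radius $R$. For wide networks with enough parameters and $\kappa=MR^2/\epsilon\gtrsim\omega\log^2(2\omega)$, the answer is $\min\{\sqrt{\omega\kappa},\,\omega\kappa^{1/3}\}$ up to logarithmic factors. The first term is attained by a new Frank-Wolfe algorithm that uses both modes of differentiation. It pays only the square root of the checkpointing overhead, and it can be polynomially faster than every method that uses one mode alone. The lower bound holds for all randomized algorithms with black-box access to the individual layers, whatever they choose to store.
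\end{abstract}

\section{Introduction}
A sparse neural network can be trained by confining its parameters $\theta\in\real^d$ to a set such as an $\ell_1$ ball and running the Frank-Wolfe (FW) algorithm, which needs only linear minimizations over that set \cite{jaggi,pokutta}. In a deep network the expensive part of an iteration is the gradient, because backpropagation stores the activations of all $L$ layers.

Checkpointing \cite{griewank,revolve} stores $c$ activations and recomputes the others. This multiplies the cost of every gradient by an overhead $\omega$, which is about $L/2$ when $c=1$. Forward-mode differentiation needs no recomputation, but one pass gives only a directional derivative. It leads to the following estimator \cite{baydin,silver}.

\begin{defn}[Forward gradient]
The forward gradient of $f$ at $\theta$ is $\langle\nabla f(\theta),u\rangle u$, where $u\sim\mathcal N(0,I_d)$.
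\end{defn}

Rostami and Kia \cite{source} brought forward gradients into FW, aiming at the running time of backpropagation with the memory of a forward pass. They showed that averaging past forward gradients gives convergence. Their bound, like those of related gradient-free FW methods \cite{sahu,jaguar}, grows polynomially with $d$. Even the accelerated directional derivative method of \cite{ardd} pays a factor $\sqrt d$ in the $\ell_1$ geometry. The variance can be lowered by changing the architecture or the loss \cite{ren}, but the comparison in \cite{panchal} finds checkpointing superior at similar memory. For a smooth convex loss on the $\ell_1$ ball, checkpointing needs $O(\omega\sqrt\kappa)$ passes with conditional gradient sliding \cite{cgs}, and $\tilde O(\omega\kappa^{1/3})$ passes with the recent near-optimal first-order methods \cite{loginov,nondual}. It is therefore natural to ask whether forward gradients can ever make memory-limited training faster.

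We show that they can, and we determine by how much. Our algorithm computes a checkpointed gradient once every $\lceil\omega\rceil$ steps and corrects it in between with forward gradients. On the $\ell_1$ ball it needs $O(\sqrt{\omega\kappa\log d})$ passes. We also prove that any memory-limited algorithm can be forced to behave like a combination of forward passes and checkpointed gradients. This gives a lower bound that matches our algorithm up to a factor $\sqrt{\log d}$ for $\omega\log^2(2\omega)\lesssim\kappa\le\omega^3$. For larger $\kappa$ it matches the checkpointed methods of \cite{loginov,nondual}.

The algorithm borrows the snapshot of SVRG \cite{svrg}, the pull toward the snapshot of Katyusha \cite{katyusha}, and the weight schedule of \cite{vrada}. Its Gaussian perturbation of the linear minimization comes from \cite{abernethy,hazan,dubois}. The new observation is that this perturbation absorbs forward-gradient noise at a price set by the Gaussian width of the constraint set. The lower bound uses the reduction from bounded memory to pebbling known in cryptography \cite{dnw,dkw}, a linear-algebraic form of pointer chasing \cite{nw}, and the value-query complexity of quadratics, due to Dorn et al.\ \cite{dorn}.

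\section{Objective Statement}
We study the problem
\begin{equation}\label{problem}
\min_{\theta\in\cC}f(\theta),\qquad f(\theta)=x_L,\quad x_i=h_i(x_{i-1},\theta),\quad x_0=0 .
\end{equation}
The layers $h_i$ are smooth, $x_0,\dots,x_{L-1}\in\real^m$, $x_L\in\real$, and $L\ge8$. Layers that own disjoint blocks of $\theta$ are a special case. We write $\theta^\star$ for a minimizer and call $f(\theta)-f(\theta^\star)$ the \emph{error} of $\theta$. Vector norms are Euclidean.

\begin{assump}[Constraint set]\label{as1}
The set $\cC\subset\real^d$ is compact and convex, with diameter $D>0$. Its Gaussian width satisfies $\EX\max_{s\in\cC}\langle Z,s\rangle\le w$, where $Z\sim\mathcal N(0,I_d)$. An oracle $\LMO(v)$ returns a minimizer of $\langle v,\cdot\rangle$ over $\cC$.
\end{assump}
Restricting the maximum to the two ends of a diameter gives $D^2\le2\pi w^2$. For the $\ell_1$ ball of radius $R$ we may take $w=R\sqrt{2\log(2d)}$.

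\begin{assump}[Loss]\label{as2}
The loss $f$ is convex and has an $M$-Lipschitz gradient on $\real^d$.
\end{assump}
We assume no bound on the gradient, which need not vanish at $\theta^\star$.

A \emph{call} specifies a layer $i$, a point $(x,\theta)$ and a real vector. It returns $h_i(x,\theta)$ together with the product of that vector with the Jacobian of $h_i$ at $(x,\theta)$, or with the transposed Jacobian. A \emph{pass} is a unit of $L$ calls. One pass gives a value and a directional derivative of $f$. For $1\le c\le L$, define
\begin{equation}\label{G}
G(\ell,c)=\sum_{r\ge0}\Big(\ell-\tbinom{c+r-1}{c}\Big)_+,\qquad \omega=\frac{G(L,c)}{L}>1 .
\end{equation}

\begin{lem}[Binomial checkpointing \cite{griewank,revolve}]\label{revolve}
The gradient $\nabla f(\theta)$ can be computed with $G(L,c)$ calls, that is, $\omega$ passes, while storing $c$ activations, one derivative vector in $\real^m$, and the partial sum of the gradient.
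\end{lem}

For lower bounds we must say what an arbitrary algorithm may do. Fix a precision $b\ge1$, the grid $\mathcal X=\{0,\dots,2^b-1\}^m$ of machine activations, and any finite set $\Theta\subset\real^d$ of machine parameters.

\begin{defn}[Memory-limited algorithm]\label{model}
A memory-limited algorithm makes calls at points of $\mathcal X\times\Theta$, receives exact answers, and keeps at most $(c+\frac12)mb$ bits between calls. It has free access to a clock and to a random seed of any length. Its next call is an arbitrary measurable function of these and the stored bits. Its next state may also depend on the answer. Its output, a point of $\cC$, may depend on the whole transcript.
\end{defn}

The spare half activation leaves room for a derivative vector at reduced precision and, when $d\ll m$, for vectors in $\real^d$. As is customary, we state upper bounds in exact arithmetic. The lower bounds hold for every $b$ and every $\Theta$, however fine.

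Our goal is to find the number of passes needed to reach expected error $\epsilon$. All proofs are in the appendix.

\section{Limits of Training with Limited Memory}
An algorithm in Definition~\ref{model} may compress activations, backpropagate through part of the network, or let forward and backward sweeps meet. The next theorem shows that, in the worst case, all of this gains at most a constant factor. It does not use convexity.

\begin{thm}[Reduction to forward passes and checkpointed gradients]\label{sim}
Let $q\ge1$ be an integer, $T=qL$, $\delta\in(0,1)$, $\Gamma>0$, and $m\ge32\,T(T+dL)/\delta$. For every memory-limited algorithm that makes $T$ calls there is a randomized simulator with the following properties.
\begin{enumerate}
\item It queries a function $F$ for at most $q$ values, $32q/\delta$ directional derivatives, and $4q/\omega$ gradients.
\item For every smooth $F$ with $\max_\Theta\|\nabla F\|\le\Gamma$, there is a random network with loss $f=F$ on which the algorithm's output is within total variation distance $\delta$ of the simulator's output.
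\end{enumerate}
\end{thm}

We combine this with a lower bound for quadratics. The order of that bound is due to \cite{dorn}. We give a self-contained proof of the form that we need.

\begin{lem}[Value queries on quadratics]\label{quad}
There is an absolute constant $C_0$ such that the following holds for all $M,r>0$ and all integers $n,\nu$ with $C_0\log(2n)\le\nu\le n$. No randomized method that queries at most $n\nu/C_0$ values reaches error at most $Mr^2/(C_0\nu^2)$, with probability at least $1-1/C_0$, on every convex $M$-smooth quadratic on $\real^n$ that has a minimizer of norm at most $r$.
\end{lem}

\begin{thm}[Lower bound for memory-limited training]\label{lower}
There is an absolute constant $C_1$ with the following property. Suppose that $\cC$ contains an $n$-dimensional Euclidean ball of radius $r$, and let the integers $\nu,q$ satisfy
\[
C_1\log(2n)\le\nu\le n,\qquad 1\le q\le\frac{\min\{\omega,n\}\,\nu}{C_1},\qquad m\ge C_1L^2q(q+d).
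\]
Then every memory-limited algorithm that makes $q$ passes has expected error larger than $Mr^2/(C_1\nu^2)$ on some network that satisfies Assumption~\ref{as2}.
\end{thm}

\section{Anchored Frank-Wolfe Algorithm with Forward Gradients}
The $\ell_1$ ball contains a Euclidean ball of dimension $n$ and radius $R/\sqrt n$. With $n\approx\omega$, Theorem~\ref{lower} asks for about $\sqrt{\omega\kappa}$ passes. Algorithm~\ref{alg} reaches this bound up to $\sqrt{\log d}$.

Each outer iteration is a FW step toward an average of linear minimizers (line 12). The exact gradient $\tilde g$ at the current iterate serves as an anchor. The inner loop adds the anchor to the running sum $v$ and uses one forward pass to estimate how far the gradient has moved from it (line 10). All points $y_t$ and $\theta_k$ are convex combinations of outputs of $\LMO$, so they are feasible. Beyond the storage in Lemma~\ref{revolve}, the algorithm keeps $O(1)$ vectors in $\real^d$.

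\begin{algorithm}[t]
\caption{Anchored Forward-Gradient Frank-Wolfe}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $K$ and $\theta_{\rm in}\in\cC$. Set $N=\lceil\omega\rceil$, $\eta=8Mw/N$, $B=\lceil KD^2/w^2\rceil$
\State $\theta_0=\LMO(\nabla f(\theta_{\rm in}))$, \ $A_0=1/N$, \ $v=0$
\For{$k=1,\dots,K$}
\State Compute $\tilde g=\nabla f(\theta_{k-1})$ by checkpointing, and set $y_0=\theta_{k-1}$
\State $U=A_{k-1}/2$, \ $\gamma=\sqrt{A_{k-1}}/N$, \ $A_k=A_{k-1}+N\gamma$, \ $\alpha_k=N\gamma/A_k$
\For{$t=1,\dots,N$}
\State $v\gets v+\gamma\tilde g$
\State $s_t=\frac1B\sum_{j=1}^B\LMO(v+\eta Z_j)$, with fresh independent $Z_j\sim\mathcal N(0,I_d)$
\State $y_t=\big(Uy_{t-1}+\frac UN\theta_{k-1}+\gamma s_t\big)\big/\big(U+\frac UN+\gamma\big)$
\State $v\gets v+\gamma\big(\langle\nabla f(y_t),u\rangle-\langle\tilde g,u\rangle\big)u$, with fresh $u\sim\mathcal N(0,I_d)$
\EndFor
\State $\theta_k=(1-\alpha_k)\theta_{k-1}+\alpha_k\frac1N\sum_{t=1}^Ns_t$
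\EndFor
\State \textbf{Output:} $\theta_K$
\end{algorithmic}
\end{algorithm}

The forward gradient of a vector $\Delta$ has second moment $(d+2)\|\Delta\|^2$, so an analysis based on its variance loses a factor $d$. We measure the noise instead by its effect on the potential
\[
\Psi(v)=\EX\min_{s\in\cC}\langle v+\eta Z,s\rangle .
\]
This function is concave and smooth, with $\nabla\Psi(v)=\EX\LMO(v+\eta Z)$.

\begin{lem}[Price of a forward gradient]\label{noise}
For all $v,\Delta\in\real^d$ and $u\sim\mathcal N(0,I_d)$,
\[
\EX\Psi\big(v+\langle\Delta,u\rangle u\big)\ge\Psi(v)+\langle\nabla\Psi(v),\Delta\rangle-\frac{2w}{\eta}\|\Delta\|^2 .
\]
\end{lem}

\begin{thm}[Convergence of Algorithm~\ref{alg}]\label{upper}
Let Assumptions~\ref{as1} and~\ref{as2} hold, and let $K>k_0=\lceil\log_2\log_2N\rceil$. Then
\[
\EX f(\theta_K)-f(\theta^\star)\le\frac{108\,Mw^2}{N(K-k_0)^2}.
\]
Consequently, expected error $\epsilon$ is reached with $O(\bar q)$ passes and $O(MD^2/\epsilon+(k_0+1)\bar q)$ linear minimizations, where
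\[
\bar q=(k_0+1)\,\omega+w\sqrt{\omega M/\epsilon}.
\]
\end{thm}

Conditional gradient sliding with checkpointing uses $O(\omega D\sqrt{M/\epsilon})$ passes. The leading term of $\bar q$ is smaller whenever $w^2/D^2<\omega$, so the gain comes from the small width of the constraint set. The leading term in the number of linear minimizations is that of FW with exact gradients.

\section{Cost Evaluation on the $\ell_1$ Ball}
\begin{thm}[Pass complexity of sparse training]\label{main}
There is an absolute constant $C_2$ with the following property. Let $\cC$ be the $\ell_1$ ball of radius $R$, and consider networks that satisfy Assumption~\ref{as2}. Suppose that $\kappa=MR^2/\epsilon\ge C_2\,\omega\log^2(2\omega)$ and $d\ge\max\{\omega,\kappa^{1/3}\}$. Put
\[
q^\star=\min\{\sqrt{\omega\kappa},\ \omega\kappa^{1/3}\}.
\]
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} reaches expected error $\epsilon$ with $O(\sqrt{\omega\kappa\log d})$ passes and $O(\kappa+\omega\log d)$ linear minimizations.
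\item[(b)] If $m\ge C_2L^2q^\star(q^\star+d)$, every memory-limited algorithm that guarantees expected error $\epsilon$ needs $\Omega(q^\star)$ passes.
\item[(c)] For the same guarantee, a method that queries only pairs $(f,\nabla f)$, at $\omega$ passes each, needs $\Omega(\omega\kappa^{1/3})$ passes. If $d\ge\kappa$, a method that queries only values and directional derivatives of $f$ needs $\Omega(\kappa/\log\kappa)$ passes.
\end{enumerate}
\end{thm}

The methods of \cite{loginov,nondual} reach error $\tilde O(MR^2/k^3)$ on the $\ell_1$ ball with $k$ first-order queries. Together with Lemma~\ref{revolve} and parts (a) and (b), this shows that the pass complexity is $\tilde\Theta(q^\star)$. The first bound in (c) is essentially that of \cite{guzman}. The table below compares the methods at equal activation memory.

\begin{center}
\begin{tabular}{lll}
\hline
Method & Passes & At $\kappa=\omega^{3/2}$\\
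\hline
FW with checkpointing \cite{jaggi} & $O(\omega\kappa)$ & $\omega^{5/2}$\\
Sliding with checkpointing \cite{cgs} & $O(\omega\sqrt\kappa)$ & $\omega^{7/4}$\\
Best use of checkpointed gradients alone & $\tilde\Theta(\omega\kappa^{1/3})$ & $\omega^{3/2}$\\
Any use of forward passes alone ($d\ge\kappa$) & $\tilde\Omega(\kappa)$ & $\omega^{3/2}$\\
Algorithm~\ref{alg} & $\tilde O(\sqrt{\omega\kappa})$ & $\omega^{5/4}$\\
Any memory-limited algorithm & $\Omega(q^\star)$ & $\omega^{5/4}$\\
\hline
\end{tabular}
\end{center}

FW with ordinary backpropagation stores $L$ activations and guarantees error $\epsilon$ after $O(\kappa)$ passes. In the setting of Theorem~\ref{main}, once $\kappa\ge L\log d$, Algorithm~\ref{alg} meets this bound with $c=1$. For convex losses, this is the combination of time and memory sought in \cite{source}.

\section{Conclusion}
For smooth convex training on the $\ell_1$ ball, anchored forward gradients reduce the price of limited memory from $\omega$ to $\sqrt\omega$. Up to logarithms, no algorithm improves on the better of this method and a checkpointed first-order method. The gain requires $\omega\gg\log d$, that is, a deep network and few stored activations. The lower bound is a worst-case statement about wide black-box layers that share their parameters, and it leaves room for faster methods on special architectures such as reversible networks. We report no experiments. Theorem~\ref{sim} also applies to non-convex losses, for which we leave the pass complexity open.

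\section*{Appendix}
We begin with two auxiliary lemmas. The first is the optimality of binomial schedules \cite{griewank,revolve}, in a form that applies to subsequences.

Consider words over a finite ordered alphabet. A letter other than the smallest is \emph{fresh} in a word if it occurs and its predecessor does not occur before its first occurrence. A word is \emph{$c$-admissible} if it has no fresh letter and each of its suffixes has at most $c$ fresh letters.

\begin{alem}[Cost of a reversal]\label{word}
For $c\ge1$, a $c$-admissible word with a strictly decreasing subsequence of length $\ell$ has length at least $G(\ell,c)$. If $\ell\ge L/2$, this is at least $\omega L/4$.
\end{alem}
\begin{proof}
Prefixes of admissible words are admissible. Deleting a letter $j$ from the word and from the alphabet also preserves admissibility. Indeed, in any suffix only the successor of $j$ can become fresh, and only if $j$ was fresh.

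Put $\phi(c,r)=\binom{c+r-1}{c}$. We claim that if a $c$-admissible word on $\{1,\dots,n\}$ contains $n,\dots,1$ as a subsequence and uses each letter at most $r\ge1$ times, then $n\le\phi(c,r)$. If $c=0$ or $r=1$, then $n\le1$ and the claim holds. Otherwise we use induction on $c+r$. Let $j=\phi(c,r-1)$ and assume $n>j$. Let $t_0$ be the first position of $j+1$, and let $t_1$ be its position in the decreasing subsequence.

For $t_0<t\le t_1$, the suffix starting at $t$ has a fresh letter that is at most $j+1$. If it did not, its restriction to $\{1,\dots,j+1\}$ would be $c$-admissible and would contain $j+1,\dots,1$. All these letters occur by position $t_0$, so the restriction would use each at most $r-1$ times, contradicting the induction hypothesis.

It follows that the prefix ending at $t_1$, restricted to $\{j+1,\dots,n\}$, is $(c-1)$-admissible. It contains $n,\dots,j+1$. Hence $n\le\phi(c,r-1)+\phi(c-1,r)=\phi(c,r)$, which proves the claim.

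By the claim and deletion, at most $\phi(c,r)$ letters of the given subsequence occur at most $r$ times. So at least $(\ell-\phi(c,r))_+$ letters occur more than $r$ times, and summing over $r\ge0$ gives $G(\ell,c)$. Finally, $\phi(c,2r+1)\ge\phi(c,2r)\ge2\phi(c,r)$, so \eqref{G} gives $G(L,c)\le4G(L/2,c)$.
\end{proof}

\begin{alem}[A hidden adjoint]\label{haar}
Let $J_1,\dots,J_\ell$ be independent Haar orthogonal $m\times m$ matrices, let $e$ be a fixed unit vector, and let $\lambda=J_1^\top\cdots J_\ell^\top e$. An adaptive procedure asks for at most $n\le m/2$ products $J_iu$ or $J_i^\top u$, and then outputs a subspace $V$ of dimension at most $n$. Let $\mathcal R$ be the event that the sequence of queried indices contains $\ell,\dots,1$ as a subsequence. Then, with $\Pi_V$ the orthogonal projection onto $V$,
\[
\Pr\big(\|\Pi_V\lambda\|^2>\tfrac12\ \text{and not }\mathcal R\big)\le8n/m .
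\]
\end{alem}
\begin{proof}
Write $\EX_t$ and $\Cov_t$ for conditioning on the current history. By invariance of Haar measure, the matrices remain independent given the history. Each $J_i$ is known on a subspace and is a uniformly random isometry between the complementary subspaces, which have dimension at least $m/2$. Thus $\bar J_i=\EX_tJ_i$ is a partial isometry. The matrix $Q_i=\bar J_i\bar J_i^\top$ is a projection whose rank is at most the number of queries to $J_i$.

Let $\lambda_\ell=e$, $\lambda_{i-1}=J_i^\top\lambda_i$ and $\mu_i=\EX_t\lambda_i$. Then $\mu_{i-1}=\bar J_i^\top\mu_i$ and $\|\mu_{i-1}\|=\|Q_i\mu_i\|$. Moreover,
\[
\Cov_t\lambda_{i-1}\preceq\EX_t\big[J_i^\top(\Cov_t\lambda_i)J_i\big]+\tfrac2m\big(\|\mu_i\|^2-\|\mu_{i-1}\|^2\big)I .
\]
By downward induction, $\Cov_t\lambda_i\preceq\frac2m(1-\|\mu_i\|^2)I\preceq\frac2mI$.

Keep a pointer $j$, initially $\ell$. Decrease it by one whenever $J_j$ is about to be queried. Let $\Phi=\EX_t\|Q_j\lambda_j\|^2$ if $j\ge1$, and $\Phi=0$ if $j=0$. Initially $\Phi=0$. When the pointer moves from $j$ to $j-1\ge1$, the new value of $\Phi$ is at most $\|\mu_{j-1}\|^2+\frac2m\operatorname{rank}Q_{j-1}$, and $\|\mu_{j-1}\|^2$ is at most the old value. So all moves together increase $\Phi$ by at most $2n/m$. When an answer is revealed, the queried matrix is not the one under the pointer. Hence $Q_j$ is unchanged and $\Phi$ makes a martingale step.

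At the end, therefore, $\EX\Phi\le2n/m$. Outside $\mathcal R$ we have $j\ge1$, and so
$\EX_t\|\Pi_V\lambda\|^2\le\|\mu_0\|^2+2n/m\le\Phi+2n/m$.
Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sim}]
\emph{Step 1: the network.} Let $L_0=\lfloor L/4\rfloor$ and $\sigma=8T\Gamma/\delta$, and fix a unit vector $e\in\real^m$. Independently for each $\vartheta\in\Theta$, draw \emph{keys} $a_1,\dots,a_{L-1}$ independently and uniformly from $\mathcal X$. Draw also the following matrices, with all random choices independent.
\begin{itemize}
\item For $i\le L_0$, let $J_i=I$ and let $E_i\in\real^{m\times d}$ have independent $\mathcal N(0,\sigma^2)$ entries.
\item For $L_0<i<L$, let $J_i$ be Haar orthogonal and $E_i=0$.
\item With $\lambda=J_{L_0+1}^\top\cdots J_{L-1}^\top e$ and $g=\nabla F(\vartheta)$, let $J_L=e^\top$ and $E_L^\top=g-\sum_{i\le L_0}E_i^\top\lambda$.
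\end{itemize}
Put $a_0\equiv0$ and $a_L=F$. Since $\Theta$ is finite, we can extend $a_1,\dots,a_{L-1}$ and the $J_i$ to smooth functions of $\theta$ such that the Jacobians satisfy $a_i'=J_ia_{i-1}'+E_i$ on $\Theta$. For $i=L$ this identity holds by the choice of $E_L$. Let $\chi$ be smooth, equal to $1$ near $0$, and supported in $(-\frac12,\frac12)^m$. Define
\[
h_i(x,\theta)=\chi\big(x-a_{i-1}(\theta)\big)\Big[a_i(\theta)+J_i(\theta)\big(x-a_{i-1}(\theta)\big)\Big].
\]
Then $x_i=a_i(\theta)$ for every $\theta$, so $f=F$.

A call to layer $i$ at $(x,\vartheta)$ is a \emph{hit} if $x=a_{i-1}(\vartheta)$. At a hit the value is $a_i(\vartheta)$ and the Jacobian is $[J_i\ E_i]$. At any other point of $\mathcal X\times\Theta$ both are zero. The \emph{word of $\vartheta$} lists, in order, the layers hit at $\vartheta$.

\emph{Step 2: all words are admissible.} Fix the seed and the matrices. Fix a time and a memory state, and run the algorithm from there. Call a hit on layer $i\ge2$ at $\vartheta$ a \emph{guess} if this run has made no earlier hit on layer $i-1$ or $i$ at $\vartheta$. Before such a hit, the key $a_{i-1}(\vartheta)$ is uniform on $\mathcal X$ minus at most $T$ excluded points. So each call is a guess with conditional probability at most $2\cdot2^{-mb}$.

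A union bound over times and states shows that some run makes $c+1$ guesses with probability at most
\[
T\,2^{(c+1/2)mb}\big(2T\,2^{-mb}\big)^{c+1}=T(2T)^{c+1}2^{-mb/2}.
\]
The run from the initial state makes a guess with probability at most $2T2^{-mb}$. Since $c\le T$ and $m\ge32T^2/\delta$, the two bounds sum to at most $\delta/4$. A fresh letter in a suffix is a guess in the run that starts where the suffix starts. Hence, with probability at least $1-\delta/4$, all words are $c$-admissible. In that case a word containing $L$ contains all $L$ letters, so the last layer is hit at no more than $q$ points $\vartheta$.

\emph{Step 3: few points are opened.} Call $\vartheta$ \emph{opened} if $\|\Pi_W\lambda\|^2>\frac12$, where $W$ is the span of the vectors submitted for transposed products at $\vartheta$ in layers $i\le L_0$.

Consider the $j$th distinct point that the algorithm uses. Its Haar matrices are independent of the history before its first use. Condition on that history and on all other random data. The algorithm's view depends on these matrices only through its own products and through $E_L$. We can compute $E_L$ in advance by multiplying the $d$ columns of $\sum_{i\le L_0}E_i$ by $J_{L_0+1}$, then all of them by $J_{L_0+2}$, and so on. This takes at most $dL$ products. Their indices are nondecreasing, so they supply at most one term of a strictly decreasing subsequence.

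Apply Lemma~\ref{haar} with $n=T+dL$ and take a union bound over $j\le T$. Except with probability $8T(T+dL)/m\le\delta/4$, the word of every opened point contains $L-2,\dots,L_0+1$ as a subsequence. This subsequence has length at least $L/2$. By Step 2 and Lemma~\ref{word}, at most $4q/\omega$ points are opened.

\emph{Step 4: the simulator.} Choose $i^*$ uniformly from $\{1,\dots,L_0\}$. The real run is independent of $i^*$ and $T/L_0\le8q$. So it calls layer $i^*$ more than $32q/\delta$ times with probability at most $\delta/4$.

For a point $\vartheta$, write $E=E_{i^*}$ and $z=E^\top\lambda-g$. Then $z\sim\mathcal N(-g,\sigma^2I)$, independently of the keys, the $J_i$, and the other $E_i$ with $i\le L_0$. Also
\[
E_L^\top=-z-\textstyle\sum_{i\le L_0,\,i\ne i^*}E_i^\top\lambda .
\]
When $\vartheta$ is first used, the simulator draws all its data except $E$, taking $z\sim\mathcal N(0,\sigma^2I)$ and defining $E_L$ by this formula. The change in the law of $z$ costs at most $\Gamma/\sigma$ in total variation. The simulator queries $F(\vartheta)$ when the last layer is first hit at $\vartheta$. It remains to answer products with $E$, which is Gaussian conditioned on $E^\top\lambda=z+g$.

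Let $U\subset\real^d$ and $V\subset\real^m$ be the spans of the vectors already multiplied by $E$ and by $E^\top$. By linearity, we may assume that the new vector is a unit vector orthogonal to the relevant span. Given $g$ and the past, $E$ is determined on $U$, $E^\top$ is determined on $V+\real\lambda$, and the remaining block has independent $\mathcal N(0,\sigma^2)$ entries.

The conditional law of $Eu$ depends on $g$ only through $\langle g,u\rangle$. The simulator queries this directional derivative and samples exactly.

For a product $E^\top v$, let $\lambda'$ and $\lambda''$ be the components of $\lambda$ orthogonal to $V$ and to $V+\real v$. If $\|\lambda''\|^2<\frac12$, then $\vartheta$ is opened. The simulator queries $g$, unless it already has, and samples exactly. Otherwise, the component of $E^\top v$ in $U$ is known, and its component in $U^\perp$ is Gaussian with mean and covariance
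\[
\frac{\langle v,\lambda'\rangle}{\|\lambda'\|^2}\,\Pi_{U^\perp}\big(z+g-E^\top(\lambda-\lambda')\big),
\qquad
\sigma^2\frac{\|\lambda''\|^2}{\|\lambda'\|^2}\,\Pi_{U^\perp}\succeq\frac{\sigma^2}{2}\Pi_{U^\perp}.
\]
The vector $E^\top(\lambda-\lambda')$ is known, because $\lambda-\lambda'\in V$. The simulator samples from this law with $g$ omitted. This moves the mean by at most $\sqrt2\,\Gamma$ and costs at most $\Gamma/\sigma$ in total variation.

Coupled step by step, the simulated and real runs differ with probability at most $2T\Gamma/\sigma=\delta/4$. The simulator stops if it would exceed one of its three budgets. The four failure probabilities sum to $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{quad}]
As in \cite{braverman}, we use Wishart matrices. Let $\mathcal W(k,l)$ be the law of $YY^\top$, where $Y$ is a $k\times l$ standard Gaussian matrix. We use the following standard facts. Its density is proportional to $(\det H)^{(l-k-1)/2}e^{-\tr H/2}$. Each diagonal entry of $H^{-1}$ has law $1/\chi^2_{l-k+1}$, so $\EX\tr H^{-1}=k/(l-k-1)$. A $p\times p$ Schur complement has law $\mathcal W(p,l-k+p)$. Finally, $\Pr(\|Y\|>\sqrt k+\sqrt l+t)\le e^{-t^2/2}$. Below, $C$ denotes absolute constants.

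Let $\beta=\lfloor n/\nu\rfloor$, and let $H$ be block diagonal with independent blocks $H_1,\dots,H_\beta\sim\mathcal W(\nu,\nu+5)$.

\emph{Step 1: uncertainty after few measurements.} Consider any procedure that makes at most $\beta\nu^2/4$ adaptive linear measurements of $H$. Given its seed and the answers, $H$ lies in an affine space of dimension at least $\beta\nu^2/4$. On that space its density $\rho$ is proportional to $(\det H)^2e^{-\tr H/2}\,1\{H\succeq0\}$, which is $C^1$ and decays exponentially. Let $\bar H$ be the conditional mean. The integral of $\operatorname{div}(\rho\,(H-\bar H))$ over the space is zero. Therefore
\[
\beta\nu^2/4\le\EX\tr\big[(\tfrac12I-2H^{-1})(H-\bar H)\big]=2\EX\tr(H^{-1}\bar H)-2\beta\nu .
\]
Let $j$ be an independent uniform block index and $\Xi=\tr(H_j^{-1}\bar H_j)/\nu^2$. Then $\EX\Xi\ge1/8$. Also $\Xi\le(\|\bar H_j\|/\nu)(\tr H_j^{-1}/\nu)$. The first factor is bounded in $L^6$ by Jensen's inequality, and the second is bounded in $L^2$. So $\|\Xi\|_{L^{3/2}}\le C$, and H\"older's inequality gives
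\begin{equation}\label{xi}
\Pr(\Xi\ge1/16)\ge\pi_0
\end{equation}
for an absolute constant $\pi_0>0$.

\emph{Step 2: an optimizer removes this uncertainty.} Suppose that a method as in the lemma exists. By scaling, it exists for all $M$ and $r$. Let $p$ be an integer constant, chosen below. Let $N_j$ be the lower right block of $H_j$ of size $\nu-p$, and let $R_j$ be the block to its left. Put
\[
X_j=\begin{bmatrix}I_p\\-N_j^{-1}R_j\end{bmatrix},\qquad S_j=X_j^\top H_jX_j,\qquad\text{so that}\quad
H_j^{-1}=(0\oplus N_j^{-1})+X_jS_j^{-1}X_j^\top .
\]
We have $\EX\tr N_j^{-1}\le\nu/p$ and $\EX\tr S_j^{-1}=p/4$. Given $N_j$, the columns of $N_j^{-1}R_j$ have law $\mathcal N(0,N_j^{-1})$, so $\EX\|N_j^{-1}R_j\|_F^2\le\nu$.

For $a=1,\dots,p$, let $e_a$ be the $a$th basis vector of $\real^p$, and run the method on
\[
F_a(z)=\sum_{j=1}^\beta\begin{bmatrix}e_a\\z_j\end{bmatrix}^{\!\top}\!H_j\begin{bmatrix}e_a\\z_j\end{bmatrix},
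\]
viewed as a function on $\real^n$ that ignores the surplus coordinates. Its values are linear measurements of $H$, and its minimizer is given by the $a$th columns of the $X_j$. Assemble the outputs into matrices $\hat X_j$ with top block $I_p$, and measure every $H_j\hat X_j$. The number of measurements is at most $pn\nu/C_0+p\beta\nu$. This is at most $\beta\nu^2/4$ when $C_0$ is large in terms of $p$.

Let $\Delta_j=\hat X_j-X_j$ and $\varepsilon_j=\tr(\Delta_j^\top H_j\Delta_j)$. Then $\sum_j\varepsilon_j$ is the total error of the $p$ runs, and $\|\Delta_j\|_F^2\le\varepsilon_j\tr N_j^{-1}$. Since $(\bar H_j-H_j)\hat X_j=0$,
\[
X_j^\top\bar H_jX_j=S_j+\Delta_j^\top(\bar H_j-H_j)\Delta_j\preceq S_j+\Delta_j^\top\bar H_j\Delta_j .
\]
With the formula for $H_j^{-1}$, this gives
\begin{equation}\label{xi2}
\Xi\le\frac p{\nu^2}+\frac{\|\bar H_j\|\tr N_j^{-1}}{\nu^2}\big(1+\|S_j^{-1}\|\,\varepsilon_j\big).
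\end{equation}

\emph{Step 3: constants.} Since $\EX\|\bar H_j\|\le C\nu$, Markov's inequality lets us fix an absolute $p$ such that $\|\bar H_j\|\tr N_j^{-1}\le\nu^2/64$ except with probability $\pi_0/4$. Now take $C_0$ large. Since $\nu\ge C_0\log(2n)$, except with probability $\pi_0/4$ every $F_a$ is $C\nu$-smooth and has a minimizer of squared norm at most $C\beta\nu$. We run the method with these values of $M$ and $r^2$. Except with further probability $p/C_0$, we get $\sum_j\varepsilon_j\le Cp\beta/C_0$. By Markov's inequality for the random index $j$ and for $\tr S_j^{-1}$, we then have $\|S_j^{-1}\|\varepsilon_j\le1$, except with a probability that tends to zero as $C_0\to\infty$. For large $C_0$, \eqref{xi2} thus gives $\Xi\le p/\nu^2+1/32<1/16$ with probability greater than $1-\pi_0$. This contradicts \eqref{xi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Write the ball as $\{\theta_c+Pz:\|z\|\le r\}$, where $P$ has $n$ orthonormal columns. For a quadratic $F_0$ as in Lemma~\ref{quad}, let $F(\theta)=F_0(P^\top(\theta-\theta_c))$. Then $F$ satisfies Assumption~\ref{as2} and $\min_\cC F=\min F_0$. The gradients of all such $F$ have a common bound $\Gamma$ on $\Theta$. By central differences, a directional derivative of $F$ costs two values of $F_0$, and a gradient costs $2n$ values.

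Suppose that an algorithm has expected error at most $Mr^2/(C_1\nu^2)$ on every network satisfying Assumption~\ref{as2}, where $C_1\ge2C_0^2$. Apply Theorem~\ref{sim} with $\delta=1/(2C_0)$. By Markov's inequality, the simulator has error at most $Mr^2/(C_0\nu^2)$ with probability at least $1-1/C_0$. It uses at most $q(1+128C_0+8n/\omega)$ values of $F_0$. For large $C_1$ this is at most $n\nu/C_0$, which contradicts Lemma~\ref{quad}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{noise}]
Let $Z'$ be an independent copy of $Z$ and let $\tau\ge0$. The vector $\eta Z+\tau Z'$ has the law of $\sqrt{\eta^2+\tau^2}\,Z$. Since a minimum of linear functions is superadditive,
\begin{equation}\label{heat}
\EX\Psi(v+\tau Z')\ge\Psi(v)-\big(\sqrt{\eta^2+\tau^2}-\eta\big)w\ge\Psi(v)-\frac{\tau^2w}{2\eta}.
\end{equation}
Letting $\tau\to0$ gives $-\tr\nabla^2\Psi\le w/\eta$. As $\Psi$ is concave, $\nabla\Psi$ is $(w/\eta)$-Lipschitz.

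Assume $\Delta\ne0$, and write $u=\zeta\Delta/\|\Delta\|+u_\perp$ with $\zeta\sim\mathcal N(0,1)$ independent of $u_\perp$. Then $\langle\Delta,u\rangle u=\zeta^2\Delta+\zeta\|\Delta\|u_\perp$. Condition on $\zeta$. By Jensen's inequality, replacing $u_\perp$ with $Z'$ can only lower the expectation of $\Psi$. By \eqref{heat} and the Lipschitz bound, the conditional expectation is therefore at least
\[
\Psi(v+\zeta^2\Delta)-\frac{w\zeta^2}{2\eta}\|\Delta\|^2\ge\Psi(v)+\zeta^2\langle\nabla\Psi(v),\Delta\rangle-\frac{w(\zeta^4+\zeta^2)}{2\eta}\|\Delta\|^2 .
\]
Now use $\EX\zeta^2=1$ and $\EX\zeta^4=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $e(\theta)=f(\theta)-f(\theta^\star)$ and $P(v)=\langle v,\theta^\star\rangle-\Psi(v)$. Then $P\ge0$ and $P(0)\le\eta w$.

Fix an outer iteration $k$ and an inner step $t$. Let $v_{t-1}$, $v'$ and $v_t$ be the values of $v$ before line 7, after line 7, and after line 10. Put
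\[
g_t=\nabla f(y_t),\qquad \Delta=g_t-\tilde g,\qquad \bar s=\nabla\Psi(v').
\]
Assumption~\ref{as2} gives the standard inequality
$f(x)\ge f(y_t)+\langle g_t,x-y_t\rangle+\frac1{2M}\|\nabla f(x)-g_t\|^2$.
Apply it at $y_{t-1}$, $\theta_{k-1}$ and $\theta^\star$ with weights $U$, $U/N$ and $\gamma$, and drop the last square. By line 9,
\begin{equation}\label{three}
\Big(U+\frac UN+\gamma\Big)e(y_t)\le Ue(y_{t-1})+\frac UNe(\theta_{k-1})+\gamma\langle g_t,s_t-\theta^\star\rangle-\frac U{2M}\|g_t-g_{t-1}\|^2-\frac{U}{2MN}\|\Delta\|^2 .
\end{equation}
We split $s_t-\theta^\star=(\bar s-\theta^\star)+(s_t-\bar s)$, and use $\gamma^2=2U/N^2$.

For the first part, concavity gives $\Psi(v')\ge\Psi(v_{t-1})+\gamma\langle\bar s,\tilde g\rangle$. Apply Lemma~\ref{noise} at $v'$ to the vector $\gamma\Delta$, and note that $\EX_uv_t=v_{t-1}+\gamma g_t$. This gives
\begin{equation}\label{part1}
\gamma\langle g_t,\bar s-\theta^\star\rangle\le P(v_{t-1})-\EX_uP(v_t)+\frac{2w\gamma^2}{\eta}\|\Delta\|^2,
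\qquad\text{where}\quad\frac{2w\gamma^2}{\eta}=\frac U{2MN}.
\end{equation}

For the second part, condition on the history before line 8. Then $g_{t-1}$ is fixed, and $s_t$ is an average of $B$ independent points of $\cC$ with mean $\bar s$. So $\EX\|s_t-\bar s\|^2\le D^2/(2B)$. By Young's inequality,
\begin{equation}\label{part2}
\gamma\EX\langle g_t,s_t-\bar s\rangle=\gamma\EX\langle g_t-g_{t-1},s_t-\bar s\rangle\le\frac U{2M}\EX\|g_t-g_{t-1}\|^2+\frac{MD^2}{2BN^2}.
\end{equation}

Substitute \eqref{part1} and \eqref{part2} into \eqref{three}. The squared terms cancel. Summing over $t$ and using $y_0=\theta_{k-1}$, we obtain
\[
\EX\Big[Ue(y_N)+\Big(\frac UN+\gamma\Big)\sum_{t=1}^Ne(y_t)+P(v_N)\Big]\le\EX\big[A_{k-1}e(\theta_{k-1})+P(v_0)\big]+\frac{MD^2}{2BN}.
\]
The weights of $e$ on the left add up to $A_k$. Summing line 9 over $t$ gives
\[
Uy_N+\Big(\frac UN+\gamma\Big)\sum_ty_t=A_{k-1}\theta_{k-1}+\gamma\sum_ts_t=A_k\theta_k .
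\]
By convexity, the terms with $e$ on the left are therefore at least $A_ke(\theta_k)$. Smoothness and line 2 give $e(\theta_0)\le MD^2/2$. Summing over $k$ and using $D^2\le2\pi w^2$,
\[
A_K\EX e(\theta_K)\le\frac{MD^2}{2N}+\frac{8Mw^2}N+\frac{KMD^2}{2BN}\le\frac{12Mw^2}{N}.
\]

Since $A_k\ge\sqrt{A_{k-1}}$, we have $A_{k_0}\ge N^{-2^{-k_0}}\ge\frac12$. For $A\ge\frac19$ we have $\sqrt{A+\sqrt A}\ge\sqrt A+\frac13$. Hence $A_K\ge(K-k_0)^2/9$, which proves the rate.

Take $K=k_0+\lceil11w\sqrt{M/(N\epsilon)}\,\rceil$. The algorithm makes $\omega+K(\omega+N)=O(\bar q)$ passes. It makes $1+KNB\le1+KN+K^2ND^2/w^2$ linear minimizations, and the last term is $O(MD^2/\epsilon+(k_0+1)^2\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) is Theorem~\ref{upper} with $w=R\sqrt{2\log(2d)}$. The terms involving $k_0$ are absorbed because $(k_0+1)^2\omega=O(\kappa)$. For the linear minimizations, use the count at the end of the previous proof and $KN=O(\sqrt{\omega\kappa\log d})=O(\kappa+\omega\log d)$.

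For the other parts, note that for each $n\le d$ the $\ell_1$ ball contains an $n$-dimensional Euclidean ball of radius $r=R/\sqrt n$.

For (b), take $n=\lceil\max\{\omega,\kappa^{1/3}\}\rceil$ and $\nu=\lfloor\sqrt{\kappa/(C_1n)}\rfloor$. Then $\nu\le n$ and $Mr^2/(C_1\nu^2)\ge\epsilon$. For large $C_2$ we also have $\nu\ge C_1\log(2n)$. Theorem~\ref{lower} applies with $q=\lfloor\omega\nu/C_1\rfloor$, which satisfies $q\le q^\star$ and $q=\Omega(q^\star)$.

For (c), embed the quadratics as in the proof of Theorem~\ref{lower}. By Lemma~\ref{quad} and Markov's inequality, expected error $\epsilon$ requires more than $n\nu/C_0$ values whenever $2C_0^2n\nu^2\le\kappa$ and $C_0\log(2n)\le\nu\le n\le d$. A pair $(f,\nabla f)$ costs $2n+1$ values, so the choice $n=\nu=\Theta(\kappa^{1/3})$ gives the first bound. A value together with a directional derivative costs three values, so the choice $\nu=\lceil C_0\log(2\kappa)\rceil$ and $n=\lfloor\kappa/(2C_0^2\nu^2)\rfloor$ gives the second.
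\end{proof}

\end{document}
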